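# The Minimum Delay of Universal Integer-Forcing Source Coding for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-forcing source coding with a fixed precoder can compress $K$ Gaussian sources within a bounded gap of the Berger-Tung benchmark, although the encoder does not know their covariance matrix. Known precoders use one time slot for uncorrelated sources and $2K$ slots for arbitrary sources. We determine the necessary delay when the zeros of the covariance matrix, or of its inverse, are prescribed by a graph. The worst-case gap of any precoder, taken over all rates, is shown to depend only on the connected components of the graph. Thus a Gauss-Markov chain is exactly as hard as an arbitrary source. The smallest delay at which some linear precoder has a finite gap is the solution of a bin-packing problem: it is the least product $ds$ such that $s$ copies of the components fill bins of size $d$ exactly. For complex sources, unitary precoders attain this delay. Real orthonormal precoders need at most twice as much, and exactly $2K$ slots when the graph is connected and $K\ge3$. The converse uses rigidity theorems for unipotent flows. It shows that the gap diverges at all smaller delays, without giving a rate of divergence.

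## I. Introduction

In integer-forcing (IF) source coding [2], correlated Gaussian samples are quantized at a common rate and reduced modulo a lattice. The decoder recovers enough integer combinations of the quantized samples to solve for all of them. Only the decoder needs the covariance matrix, but for some covariance matrices the required rate is far above the Berger-Tung benchmark.

Domanovitz and Erez [1, Sec. V] remove this defect in the centralized setting by applying a fixed precoder before quantization. They treat two classes of sources. For arbitrary covariance matrices, a theorem they attribute to Ordentlich gives a bounded gap using a perfect space-time code over $2K$ real time slots. For uncorrelated sources, following Fischler and Erez [4], a rotation within a single slot is enough.

Many sources lie between these two classes. Sensors may form independent clusters, only neighbors may be correlated, or the sources may form a Markov chain. One may hope that space-only precoding extends to such sparse models, or at least that sparsity shortens the delay. We determine exactly how far it does.

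Let a graph prescribe the zeros of the covariance matrix or of its inverse, and call a precoder *universal* if its gap is bounded over this class. We prove the following.

- Sparsity within a connected component does not reduce the worst-case gap of any precoder (Theorem 1).
- A universal linear precoder with delay $T$ exists if and only if $T$ is a sum of numbers $ds$ for which $s$ copies of the components can be packed into full bins of size $d$ (Theorem 2).
- For every connected graph with $K\ge3$, the delay $2K$ used in [1] is the smallest possible for an orthonormal precoder (Theorem 3).

In particular, a single correlated pair rules out space-only precoding. The delay is also not determined by the number of sources and the largest cluster. Clusters of sizes $4,4,2,2$ need four slots, whereas clusters of sizes $4,3,3,2$ need six.

Our constructions rearrange known codes: perfect codes [5] and division-algebra codes for parallel channels with equal block sizes [6], [7]. Their analysis by transference follows [3]. The main contribution is the converse, which covers all linear precoders, algebraic or not. The closest result we know is due to Kim and Oh [8]. They deduce from Ratner's theorem that a lattice of real square matrices whose determinants are not dense in $\mathbb R$ arises from a simple algebra. In our terms, this concerns the complete graph with $T=K$. For general graphs and delays we combine theorems of Ratner, Mozes and Shah [9]–[12] with a classification of representations from the theory of Mumford-Tate groups [14], [15].

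Section II sets up the problem and recalls the tools. Section III reduces the problem to the connected components, and Section IV characterizes the feasible delays. Section V treats orthonormal and unitary precoders. The longer proofs are in the appendices.

## II. Problem Formulation and Background

### A. Precoded Integer-Forcing Source Coding

The source $\mathbf x\sim\mathcal N(0,\mathbf K_{\mathbf{xx}})$ takes values in $\mathbb R^K$ and is i.i.d. over time. The target distortion is $1$ and logarithms are to base $2$. The Berger-Tung benchmark is

$$R_{\rm BT}=\tfrac12\log\det(\mathbf I+\mathbf K_{\mathbf{xx}}).$$

A *precoder with delay $T$* is a real $n\times n$ matrix $\mathbf P$, where $n=KT$, applied to $T$ stacked source vectors. We require its singular values to be at least $1$, so that inverting it does not amplify the quantization error. Orthonormal matrices qualify, and so does every invertible matrix after scaling. By [2, Thm. 1], the sum rate of IF per time slot is

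$$R_{\rm IF}=\frac K2\log\ \min_{\mathbf a_1,\dots,\mathbf a_n}\ \max_k\ \mathbf a_k^{\mathsf T}\big(\mathbf I+\mathbf P(\mathbf I_T\otimes\mathbf K_{\mathbf{xx}})\mathbf P^{\mathsf T}\big)\mathbf a_k, \tag{1}$$

where the minimum is over linearly independent vectors in $\mathbb Z^n$.

### B. Compound Source Model and Worst-Case Gap

Let $G$ be a graph on $\{1,\dots,K\}$ whose connected components have sizes $k_1,\dots,k_m$. We consider three classes of positive definite covariance matrices.

- $\mathcal K_{\rm cov}(G)$: the $(i,j)$ entry of $\mathbf K_{\mathbf{xx}}$ vanishes whenever $i\ne j$ are not adjacent.
- $\mathcal K_{\rm mrf}(G)$: the same holds for $\mathbf K_{\mathbf{xx}}^{-1}$. These are the Gauss-Markov random fields on $G$.
- $\mathcal K_{\rm blk}(G)$: different components are independent. This class contains the other two.

The worst-case gap over a class $\mathcal K$ is

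$$\Gamma(\mathbf P,\mathcal K)=\sup_{\mathbf K_{\mathbf{xx}}\in\mathcal K}(R_{\rm IF}-R_{\rm BT}).$$

The precoder is *universal* if this gap is finite. As in [1, Thm. 4], one bound must hold for all values of $R_{\rm BT}$.

### C. Orbits in the Space of Lattices

Identify $\mathbb R^n$ with the $K\times T$ matrices, on which $K\times K$ matrices act from the left. Put $\Lambda=\mathbf P^{\mathsf T}\mathbb Z^n$, and write $\lambda_1\le\dots\le\lambda_n$ for successive minima. We use three groups of matrices that are block diagonal with respect to the components:

$$S=\prod_b \mathrm{SL}_{k_b}(\mathbb R),\qquad A=\Big\{\mathrm{diag}(\alpha_b\mathbf I_{k_b}):\alpha_b>0,\ \prod_b\alpha_b^{k_b}=1\Big\},\qquad L=SA .$$

Let $\mathcal X=\mathrm{SL}_n(\mathbb R)/\mathrm{SL}_n(\mathbb Z)$ be the space of lattices of covolume one. Let $\mathcal Q$ be the set of probability measures on $\mathcal X$ that are invariant and ergodic under some one-parameter unipotent subgroup. In the following facts $S$ is assumed nontrivial.

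**Fact 1** (Ratner [9]; see also [10, Prop. 3.2] and [11, Sec. 2]). *Each $\nu\in\mathcal Q$ is the invariant measure on a closed orbit $Hy$, where $H$ is the identity component of the stabilizer of $\nu$. Moreover, $H$ is the identity component of the real points of an algebraic group defined over $\mathbb Q$ with respect to a basis of the lattice $y$. The closure of every $S$-orbit is the support of an $S$-invariant member of $\mathcal Q$.*

**Fact 2** (Mozes and Shah [11, Thm. 1.1 and Cor. 1.1]). *If $\nu_i\in\mathcal Q$ converge to a probability measure $\nu$, then $\nu\in\mathcal Q$. There are $g_i\to\mathbf I$ in $\mathrm{SL}_n(\mathbb R)$ such that $\operatorname{supp}\nu_i\subset g_i\operatorname{supp}\nu$ for all large $i$.*

Define $a_t\in S$ and a subgroup $U^+\subset S$ by taking, in each block of size $k\ge2$,

$$a_t=\begin{pmatrix}e^t\mathbf I_{k-1}&0\\0&e^{-(k-1)t}\end{pmatrix},\qquad u=\begin{pmatrix}\mathbf I_{k-1}&v\\0&1\end{pmatrix},\quad v\in\mathbb R^{k-1}. \tag{2}$$

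**Fact 3** (Shah [12]; see also [13, Thm. 1.4]). *For every $y\in\mathcal X$ and every nonempty open $\Omega\subset U^+$, the set $\bigcup_{t\ge0}a_t\Omega y$ is dense in $\overline{Sy}$.*

We also use the Albert-Brauer-Hasse-Noether theory [18, Ch. 18]. Central simple algebras over a number field exist with any admissible local invariants that sum to zero. The index of such an algebra equals its order in the Brauer group, which is the least common denominator of its local invariants.

## III. The Worst-Case Gap Depends Only on the Connected Components

**Theorem 1.** *For every graph $G$, every precoder $\mathbf P$, and each of the three classes $\mathcal K$ above,*

$$\Gamma(\mathbf P,\mathcal K)=K\log\sup_{g\in L}\lambda_n(g\Lambda). \tag{3}$$

*Proof.* Let $X\in\Lambda$ be the matrix corresponding to $\mathbf P^{\mathsf T}\mathbf a$. Since $\|\mathbf a\|\le\|X\|$, the quadratic form in (1) lies between $\operatorname{tr}(X^{\mathsf T}\mathbf K_{\mathbf{xx}}X)$ and $\operatorname{tr}(X^{\mathsf T}(\mathbf I+\mathbf K_{\mathbf{xx}})X)$. Writing $\mathbf I+\mathbf K_{\mathbf{xx}}=2^{2R_{\rm BT}/K}g^{\mathsf T}g$ with $g\in L$ proves "$\le$" in (3).

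Conversely, let $g\in L$ satisfy $g^{\mathsf T}g\in\mathcal K$. For $\mathbf K_{\mathbf{xx}}=\rho\,g^{\mathsf T}g$ and $\rho\to\infty$,

$$R_{\rm IF}-R_{\rm BT}\ge K\log\lambda_n(g\Lambda)-o(1), \tag{4}$$

where the error term does not depend on $\mathbf P$. The function $\lambda_n$ is continuous, and the condition $g^{\mathsf T}g\in\mathcal K$ is preserved when $g$ is multiplied on the right by an element of $A$. It therefore suffices to show that for every $y\in\mathcal X$,

$$Sy\subset\overline{\{gy:\ g\in S,\ g^{\mathsf T}g\in\mathcal K\}}. \tag{5}$$

Consider $\mathcal K_{\rm cov}(G)$. In each component of size $k\ge2$, choose a spanning tree. Let $B$ be the $k\times k$ matrix whose first $k-1$ rows are the signed incidence vectors of the tree edges and whose last row is a coordinate vector. Choose the signs so that $\det B=1$. For a positive diagonal matrix $\Delta$ of determinant one, put $g=a_tB\Delta$. The off-diagonal entries of $g^{\mathsf T}g$ are then supported on the tree. We use the same letters for the block-diagonal matrices assembled over all components.

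For $\Delta$ near $\mathbf I$, factor $B\Delta B^{-1}=pu$. Here $u$ is as in (2), and $p$ is block lower triangular for the partition $(k-1,1)$. The kernel of the first $k-1$ rows of this product is spanned by $(-v,1)^{\mathsf T}$, and also by $B\Delta^{-1}\mathbf 1$. The map taking $\Delta$ to the line through $\Delta^{-1}\mathbf 1$ is a local homeomorphism to projective space. Hence, as $\Delta$ ranges over a neighborhood of $\mathbf I$, the factor $u$ covers a neighborhood $\Omega$ of $\mathbf I$ in $U^+$. Now

$$gy=(a_tpa_{-t})\,a_tu\,By .$$

If the neighborhood is small, the first factor is close to $\mathbf I$ uniformly in $t\ge0$. By Fact 3, the points $a_tuBy$ are dense in $\overline{SBy}=\overline{Sy}$. This proves (5) for $\mathcal K_{\rm cov}(G)$, and hence for $\mathcal K_{\rm blk}(G)$.

Passing to the dual lattice is a homeomorphism of $\mathcal X$ that replaces $g$ by $g^{-\mathsf T}$, and so replaces $g^{\mathsf T}g$ by its inverse. This gives (5) for $\mathcal K_{\rm mrf}(G)$. ∎

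We write $\Gamma_G(\mathbf P)$ for the common value in (3), and speak of precoders that are universal for $G$.

## IV. Feasible Delays of Universal Precoders

### A. Characterization by Bin Packing

**Definition 1.** Take $s$ copies of each component of $G$. Suppose these can be partitioned into bins, each containing exactly $d$ vertices, without splitting any copy. Then $ds$ is a *packing number* of $G$. The smallest packing number is denoted by $T^*(G)$.

**Theorem 2.** *A precoder with delay $T$ that is universal for $G$ exists if and only if $T$ is a sum of one or more packing numbers of $G$, with repetitions allowed. In particular, the minimum delay is $T^*(G)$.*

We always have $\max_bk_b\le T^*(G)\le K$. Some values follow.

| Component sizes | $T^*(G)$ |
|---|---|
| $1,\dots,1$ (uncorrelated sources) | $1$ |
| $K$ (any connected graph) | $K$ |
| $2,1,\dots,1$ (one correlated pair) | $2$ if $K$ is even, $3$ if $K$ is an odd multiple of $3$, and $4$ otherwise |
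| $3,2$ | $5$ |
| $3,2,1$ | $3$ |
| $4,4,2,2$ | $4$ |
| $4,3,3,2$ | $6$ |

The compound model of [1] fixes $R_{\rm BT}$, so one could let the precoder depend on it. This does not avoid the converse.

**Corollary 1.** *Let $\mathcal K$ be one of the three classes, and suppose $T$ is not a sum of packing numbers. Then, with the infimum taken over precoders with delay $T$,*

$$\inf_{\mathbf P}\ \sup_{\mathbf K_{\mathbf{xx}}\in\mathcal K:\ R_{\rm BT}=R}(R_{\rm IF}-R)\to\infty\qquad\text{as }R\to\infty .$$

*Proof.* Suppose precoders $\mathbf P_i$ have uniformly bounded gaps at rates $R_i\to\infty$. Since $\lambda_n(\Lambda)\ge|\det\mathbf P|^{1/n}$, inequality (4) with $g=\mathbf I$ bounds $|\det\mathbf P_i|$. All singular values are at least $1$, so a subsequence converges to a precoder $\mathbf P$. Passing to the limit in (4) for each fixed $g$ and using (5) gives $\Gamma_G(\mathbf P)<\infty$. This contradicts Theorem 2. ∎

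**Corollary 2.** *Given $G$ and $T$, it is NP-hard to decide whether a universal precoder with delay $T$ exists.*

*Proof.* In 3-Partition, one must split integers lying strictly between $T/4$ and $T/2$ into groups of sum $T$. This problem is NP-hard even with unary input [19]. Let $G$ consist of paths of these sizes and one further path of size $T$. Every packing has $d\ge T$, so delay $T$ is feasible exactly when there is a packing with $d=T$ and $s=1$. ∎

### B. Achievability

Fix a packing with $f$ bins, so that $fd=sK$, and put $T=ds$. Cut the $T$ columns of a $K\times T$ matrix into $s$ groups of $d$. Each component and each group determine a $k_b\times d$ submatrix. Stacking these submatrices according to the bins identifies $\mathbb R^{K\times T}$ isometrically with $M_d(\mathbb R)^f$. An element $g\in L$ multiplies the $v$th matrix on the left by some $g_v$, and

$$\prod_{v=1}^f\det g_v=(\det g)^s=1. \tag{6}$$

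**Lemma 1.** *Suppose every nonzero $(Y_1,\dots,Y_f)$ in the dual lattice $\Lambda^*$ satisfies $\prod_v|\det Y_v|\ge\delta>0$. Then*

$$\Gamma_G(\mathbf P)\le\frac K2\log\frac{n^2}{fd}+\frac1s\log\frac1\delta .$$

*Proof.* Apply the inequality of arithmetic and geometric means to the $fd$ squared singular values of the matrices $g_v^{-\mathsf T}Y_v$. With (6), this gives $\lambda_1(g^{-\mathsf T}\Lambda^*)^2\ge fd\,\delta^{2/(fd)}$. Banaszczyk's theorem [17] gives $\lambda_n(g\Lambda)\,\lambda_1(g^{-\mathsf T}\Lambda^*)\le n$. Now use (3). ∎

Take a totally real field $F$ of degree $f$. Let $D$ be the central division algebra over $F$ with invariants $1/d$ and $-1/d$ at two finite places and zero elsewhere. An order of $D$ is a lattice in $D\otimes_{\mathbb Q}\mathbb R\cong M_d(\mathbb R)^f$. For each of its nonzero elements, $\prod_v\det Y_v$ is the norm of the reduced norm, which is a nonzero integer. Let $\Lambda^*$ be this lattice, scaled so that $\mathbf P$ has singular values at least $1$. By Lemma 1, $\mathbf P$ is universal.

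Concatenating precoders in time adds their delays and replaces their lattices by the orthogonal direct sum. This proves the "if" part of Theorem 2.

### C. Converse

We may assume that $G$ has an edge, since otherwise $1$ is a packing number. Let $\mathbf P$ be universal, and rescale $\Lambda$ to covolume one. By Theorem 1, $\lambda_n$ is bounded on $L\Lambda$. Since $\prod_i\lambda_i\ge1$, the minimum $\lambda_1$ is bounded away from zero there. By Mahler's criterion, $\mathcal Y=\overline{L\Lambda}$ is compact.

Ratner's theorem does not apply to the diagonal group $A$. The next lemma supplies what we need in its place.

**Lemma 2.** *There are $y\in\mathcal Y$ and a group $H\supset S$ as in Fact 1 such that $Hy$ is compact and $L$ normalizes $H$.*

*Proof.* See Appendix A. ∎

Let $V$ be the rational span of the lattice $y$. Let $\mathfrak h\subset\mathfrak{gl}(V)$ be the rational Lie algebra of $H$, and let $\mathfrak n$ be its normalizer in $\mathfrak{gl}(V)$. Put

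$$\mathfrak l=\bigoplus_bM_{k_b}(\mathbb R),\qquad\mathfrak s=\bigoplus_b\mathfrak{sl}_{k_b}(\mathbb R).$$

Then $\mathfrak s\subset\mathfrak h_{\mathbb R}$ and $\mathfrak l\subset\mathfrak n_{\mathbb R}$. An $\mathfrak l$-module always means a module over the associative algebra $\mathfrak l$. It is a direct sum of copies of the spaces $\mathbb R^{k_b}$, or of $\mathbb C^{k_b}$ after complexification.

Call a simple Lie algebra over $\mathbb Q$ *anisotropic* if it has no nonzero ad-nilpotent element. By the Godement criterion [16, Thm. 4.12], a rational algebraic group has a compact arithmetic quotient exactly when its reductive part is anisotropic. Hence every simple quotient of $\mathfrak h$ is anisotropic.

Take a composition series of $V$ as a rational $\mathfrak n$-module. Each term $V'$ satisfies $V'_{\mathbb R}\cong\bigoplus_b(\mathbb R^{k_b})^{t_b}$ for some integers $t_b$. An element of $A$ multiplies the covolume of $y\cap V'$ by $\prod_b\alpha_b^{k_bt_b}$. This covolume is bounded below on $Ay$ by Minkowski's theorem, because $\lambda_1$ is. The character $\prod_b\alpha_b^{k_bt_b}$ is therefore trivial on $A$, so the $t_b$ are all equal. Each composition factor $W$ thus satisfies

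$$W_{\mathbb C}\cong\bigoplus_b(\mathbb C^{k_b})^{T'} \tag{7}$$

for some $T'\ge1$, and these numbers $T'$ add up to $T$. It remains to show that each $T'$ is a packing number. We need two more lemmas.

**Lemma 3.** *For each composition factor $W$ there are integers $d_1,\dots,d_r\ge2$, with product $w$, and a decomposition of $\mathfrak l$-modules*

$$W_{\mathbb C}\cong W_0\oplus\bigoplus_\tau\Pi_\tau^{\oplus\mu_\tau}$$

*with the following properties.*

1. *Only components of size one occur in $W_0$.*
2. *Each $\tau$ has a type $j\in\{1,\dots,r\}$ such that $\dim\Pi_\tau=d_j$, $\ d_j\mid\mu_\tau$ and $w\mid d_j\mu_\tau$.*
3. *For every $j$, $\ d_j^2\mid\dim W$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Let $d_1,\dots,d_r$ be positive integers with product $w$ and least common multiple $d$. Consider a collection of parcels of types $1,\dots,r$, where type $j$ has size $d_j$, together with parcels of size one. Suppose the total size is a multiple of $d$, and the total size of each type $j$ is a multiple of $w/d$. Then the parcels can be partitioned into bins of size exactly $d$.*

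*Proof.* See Appendix C. ∎

Let $d$ be the least common multiple of the integers in Lemma 3. If $\tau$ has type $j$, then both $d_j$ and $w/d_j$ divide $\mu_\tau$, so $d\mid\mu_\tau$. A component of size at least two occurs only in the modules $\Pi_\tau$. Counting its multiplicity in (7) shows that $s=T'/d$ is an integer. Property 3 gives $d^2\mid KT'$, that is, $d\mid sK$.

Regard $\Pi_\tau$ as a parcel containing the components that occur in it, with multiplicity. Take $\mu_\tau/d$ copies of this parcel for each $\tau$. Together they use every component of size at least two exactly $s$ times, and every isolated vertex at most $s$ times. Add the missing copies of isolated vertices as parcels of size one.

The total size is now $sK$, a multiple of $d$. The total size of type $j$ is a sum of terms $d_j\mu_\tau/d$, each a multiple of $w/d$. Lemma 4 packs the parcels into bins of size $d$. Hence $T'=ds$ is a packing number, which completes the proof of Theorem 2. ∎

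## V. Orthonormal and Unitary Precoders

### A. Real Sources

**Theorem 3.** *The minimum delay of a real orthonormal precoder that is universal for $G$ lies between $T^*(G)$ and $2T^*(G)$. If $G$ is connected and $K\ge3$, it equals $2K$.*

*Proof.* The lower bound $T^*(G)$ follows from Theorem 2. For the upper bound, fix a packing as in Section IV-B and identify

$$\mathbb R^{K\times2ds}=\mathbb C^{K\times ds}=M_d(\mathbb C)^f.$$

By [5], there is a $\mathbb Z[i]$-lattice $\mathcal C\subset M_d(\mathbb C)$ with an orthonormal basis that lies, after scaling, in a central division algebra $D$ of degree $d$ over $\mathbb Q(i)$. Let $\Sigma$ be the finite set of rational primes below the places where $D$ ramifies.

We choose a symmetric integer $f\times f$ matrix $\mathbf M$ by the Chinese remainder theorem, subject to two conditions.

- Modulo a high power of each $p\in\Sigma$, it equals $\operatorname{diag}(1,\dots,f)$.
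- Modulo an odd prime $\ell\notin\Sigma$, its characteristic polynomial is irreducible.

The second condition can be met. Multiplication by a generator of $\mathbb F_{\ell^f}$ is self-adjoint for the form $\operatorname{Tr}(\beta xy)$. Since the norm map is surjective, $\beta$ can be chosen so that this form has square discriminant, and hence an orthonormal basis.

An eigenvalue of $\mathbf M$ generates a totally real field $F$ of degree $f$, with embeddings $\sigma_1,\dots,\sigma_f$. By Hensel's lemma, each $p\in\Sigma$ splits completely in $F$. The algebra $D\otimes_{\mathbb Q}F$ therefore retains the local invariants of $D$, and is a division algebra over $F(i)$.

Let $\xi\in F^f$ be an eigenvector of $\mathbf M$. Its conjugates are mutually orthogonal, so $(c_v\sigma_v(\xi_l))_{v,l}$ is an orthonormal matrix for suitable $c_v>0$. In particular, the $\xi_l$ are linearly independent over $\mathbb Q$. Put

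$$\Lambda=\Big\{\Big(c_v\sum_{l=1}^f\sigma_v(\xi_l)\,C_l\Big)_{v=1}^f:\ C_1,\dots,C_f\in\mathcal C\Big\}. \tag{8}$$

This lattice has an orthonormal basis, so it is self-dual and defines an orthonormal precoder. Up to a fixed nonzero factor, the product of the $f$ determinants in (8) is

$$N_{F(i)/\mathbb Q(i)}\operatorname{Nrd}\Big(\sum_lC_l\otimes\xi_l\Big).$$

These values are Gaussian rationals with bounded denominators, and they vanish only when all $C_l$ do. The proof of Lemma 1 applies unchanged, with $n=2fd^2$. This gives a universal orthonormal precoder with delay $2ds$.

If $G$ is connected, every packing number is a multiple of $K$. The last assertion thus reduces to excluding $T=K$, which is done in Appendix D. ∎

### B. Complex Sources

For circularly symmetric complex sources, define the three classes using Hermitian matrices and let $\mathbf P$ be complex. In (1), use vectors over $\mathbb Z[i]$ and conjugate transposes, and drop the factor $1/2$ from both $R_{\rm IF}$ and $R_{\rm BT}$.

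**Theorem 4.** *For complex sources, a universal precoder with delay $T$ exists if and only if $T$ is a sum of packing numbers of $G$. It can then be taken unitary.*

*Proof.* The lattice (8) has an orthonormal $\mathbb Z[i]$-basis, and (6) also holds for complex $g$. This proves achievability.

For the converse, replace $S$ by $\prod_b\mathrm{SL}_{k_b}(\mathbb C)$ and $\mathcal X$ by $\mathrm{SL}_n(\mathbb C)/\mathrm{SL}_n(\mathbb Z[i])$. Facts 1–3 hold for this arithmetic quotient as well. The proof of Theorem 1 applies with complex diagonal $\Delta$, and the proof of Lemma 2 is unchanged.

In Section IV-C, $V$ is now a vector space over $\mathbb Q(i)$. Replace $\mathfrak h$ by its ideal $\mathfrak h\cap i\mathfrak h$, which is a Lie algebra over $\mathbb Q(i)$. Its real span still contains $\mathfrak s$ and is normalized by $L$. Its simple quotients are among those of $\mathfrak h$, so they are anisotropic. The rest of Section IV-C and Appendix B then apply with ground field $\mathbb Q(i)$ in place of $\mathbb Q$. ∎

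## VI. Summary

For Gaussian sources described by a graph, the worst-case gap of precoded IF source coding depends only on the connected components. The delays at which a linear precoder can bound this gap are exactly the sums of packing numbers. Neither construction of [1] can be extended or shortened within this family: space-only precoding fails as soon as the graph has an edge, and an orthonormal precoder needs $2K$ slots already for a Markov chain of $K\ge3$ sources.

Two questions remain open. For disconnected graphs, we have determined the minimum delay of real orthonormal precoders only within a factor of two. We have also not quantified the divergence in Corollary 1.

## Appendix A: Proof of Lemma 2

Let $\mathcal Q_{\mathcal Y}$ be the set of $S$-invariant members of $\mathcal Q$ supported on $\mathcal Y$. It is nonempty by Fact 1 and compact by Fact 2. It is $A$-invariant because $A$ commutes with $S$. Choose $\nu\in\mathcal Q_{\mathcal Y}$ whose support $Hy$ has the largest dimension. Then $S\subset H$, and $Hy$ is compact.

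Give $\mathcal X$ the metric induced by a right-invariant Riemannian metric on $\mathrm{SL}_n(\mathbb R)$. Let $\omega$ be a unit vector in the top exterior power of the Lie algebra of $H$. Left translation by $g$ acts on tangent spaces through $\operatorname{Ad}(g)$, so

$$\operatorname{vol}(gHy)=\|\operatorname{Ad}(g)\omega\|\operatorname{vol}(Hy). \tag{9}$$

Take any sequence $z_i\in A$. Along a subsequence, $z_i\nu$ converges to some $\nu'\in\mathcal Q_{\mathcal Y}$, with support $H'y'$. Fact 2 gives $z_iHy\subset g_iH'y'$ for large $i$, with $g_i\to\mathbf I$. Both sides are compact connected manifolds, and the choice of $\nu$ forces their dimensions to agree. They are therefore equal. By (9) and its analogue for $H'$, the norms $\|\operatorname{Ad}(z_i)\omega\|$ are bounded along the subsequence.

It follows that $\operatorname{Ad}(A)\omega$ is bounded. The action of $A$ is diagonalizable with positive real characters, and every nontrivial such character is unbounded. Hence $A$ fixes $\omega$, and so normalizes $H$. Since $S\subset H$, the group $L$ normalizes $H$. ∎

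## Appendix B: Proof of Lemma 3

We use the following classification.

**Fact 4** (Serre [14]; see [15, Sec. 4]). *Let a complex simple Lie algebra act irreducibly on $U$, and let a semisimple element $x$ have exactly two eigenvalues on $U$. Then one of the following holds.*

- *(a) The algebra is $\mathfrak{sl}_q$, and $U$ is $\mathbb C^q$ or its dual.*
- *(b) The algebra is $\mathfrak{sl}_q$ and $U=\bigwedge^h\mathbb C^q$, with $2\le h\le q-2$. On $\mathbb C^q$, all eigenvalues of $x$ but one coincide.*
- *(c) $U$ is the defining module of $\mathfrak{sp}_{2q}$ or $\mathfrak{so}_{2q}$, or a spin or half-spin module of dimension divisible by $8$. The two eigenvalues have equal multiplicities.*

Let $\mathfrak m$ be the image of $\mathfrak n$ in $\mathfrak{gl}(W)$. Since $W$ is irreducible, $\mathfrak m$ is reductive. Moreover, $W_{\mathbb C}$ is a direct sum of irreducible modules, called its *constituents*, which are Galois conjugate to one another.

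Index the simple ideals $\mathfrak m_\tau$ of $\mathfrak m_{\mathbb C}$ by $\tau$. Their Galois orbits correspond to the simple ideals of $\mathfrak m$. Each constituent is a tensor product $U=\bigotimes_\tau U_\tau$ of irreducible $\mathfrak m_\tau$-modules, on which the center acts by scalars. Let $W_\tau$ be the sum of the constituents for which $U_\tau$ is nontrivial.

Call $\tau$ *active* if $\mathfrak s$ projects nontrivially to $\mathfrak m_\tau$. The image of $\mathfrak h$ is an ideal of $\mathfrak m$, so it contains the rational simple ideal $\mathfrak g$ corresponding to an active $\tau$. Thus $\mathfrak g$ is a quotient of $\mathfrak h$ and is anisotropic. Let $F\subset\mathbb C$ be the number field over which $\mathfrak m_\tau$ is defined. We identify $\mathfrak g$ with the $F$-form of $\mathfrak m_\tau$. The module $W_\tau$ is also defined over $F$.

**Step 1: Each constituent involves at most one active ideal.**

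Let $e_{ij}$ be the matrix units of $\mathfrak l$, and put $e_i=e_{ii}$. The $e_i$ act as orthogonal idempotents that sum to the identity. Fix an active $\tau$, and let $I_\tau$ be the set of $i$ for which $e_i$ has a nonzero component in $\mathfrak m_\tau$. The off-diagonal units generate $\mathfrak s$ and satisfy $e_{ij}=[e_i,e_{ij}]$. Hence $I_\tau$ contains a vertex that is not isolated.

Let $U$ be a constituent with $U_\tau$ nontrivial. A semisimple element that acts nontrivially on two tensor factors has at least three eigenvalues. So for $i\in I_\tau$, the idempotent $e_i$ acts as $p_i\otimes\mathbf I$, where $p_i$ is a non-scalar idempotent on $U_\tau$. For $i\notin I_\tau$, it acts as $\mathbf I\otimes p'$, and orthogonality forces $p'=0$.

By the commutator identity, all of $\mathfrak l$ acts on $U$ through the factor $U_\tau$. We draw three conclusions.

- No other active ideal acts on $U$. The spaces $W_\tau$ for active $\tau$ therefore form a direct sum. On the sum $W_0$ of the remaining constituents, $\mathfrak s$ acts trivially, which gives property 1.
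- $U_\tau$ is an $\mathfrak l$-module on which exactly the $e_i$ with $i\in I_\tau$ are nonzero. Hence $I_\tau$ is a union of components of $G$.
- This $\mathfrak l$-module is determined by the $\mathfrak m_\tau$-module $U_\tau$. Indeed, at most one scalar shift of a non-scalar operator is idempotent.

**Step 2: The modules $\Pi_\tau$.**

Call $\tau$ *standard* if $\mathfrak m_\tau\cong\mathfrak{sl}_q$ and $W_\tau$ is a sum of copies of a single $q$-dimensional irreducible $\mathfrak m_\tau$-module. Put $d_\tau=q$ in this case, and $d_\tau=2$ otherwise. The number $d_\tau$ is constant on Galois orbits. We claim that for every active $\tau$,

$$W_\tau\cong\Pi_\tau^{\oplus\mu_\tau},\qquad\dim\Pi_\tau=d_\tau,\qquad d_\tau\mid\mu_\tau, \tag{10}$$

and that $d_\tau$ divides the dimension of every nontrivial $U_\tau$.

*Standard case.* Take $\Pi_\tau=U_\tau$. The associative $F$-algebra $D$ generated by $\mathfrak g$ on $W_\tau$ is central simple of degree $q$, and $\mathfrak g$ is its trace-zero part. A nonzero nilpotent element of $D$ would contradict anisotropy, so $D$ is a division algebra. Every $D$-module has dimension divisible by $q^2$ over $F$. This proves (10).

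*Non-standard case.* Suppose first that $|I_\tau|\ge3$, and apply Fact 4 to any nontrivial $U_\tau$.

Case (c) is impossible, since every $p_i$ would have half the full rank. In case (b), diagonalize the $\mathfrak m_\tau$-components of the $e_i$ simultaneously, and index a basis of $U_\tau$ by $h$-subsets. Each $p_i$ selects either the subsets that contain some fixed index or those that omit it. Since $2\le h\le q-2$, two such families are disjoint only if they are complementary. So case (b) is impossible too.

In case (a), if $p_i$ has rank $r_i$ on $\mathbb C^q$, then the corresponding idempotent on the dual has rank $q-r_i$. These ranks sum to $(|I_\tau|-1)q\ne q$. Thus $\mathbb C^q$ and its dual cannot both occur, and $\tau$ is standard after all.

Consequently $I_\tau$ is a single component of size two. Every nontrivial $U_\tau$ is then a sum of copies of $\Pi_\tau=\mathbb C^2$. It remains to show that $\mu_\tau$ is even.

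Suppose it is odd. Then some irreducible $\mathfrak g$-submodule $E$ of the $F$-form of $W_\tau$ has dimension $2$ modulo $4$. The module $E_{\mathbb C}$ consists of $c$ distinct conjugate irreducibles, each of dimension $2q$ and multiplicity $e$, where $c$, $e$ and $q$ are all odd. The copy of $\mathfrak{sl}_2$ belonging to $I_\tau$ acts on each of them as $\mathbb C^2\otimes\mathbb C^q$. We go through Fact 4 again.

- Spin and half-spin modules are excluded by their dimension.
- The defining module of $\mathfrak{so}_{2q}$ is excluded. An invariant nondegenerate symmetric form on $\mathbb C^2\otimes\mathbb C^q$ would give a nondegenerate alternating form on $\mathbb C^q$, but $q$ is odd.
- Case (b) is excluded. A nonzero semisimple element of $\mathfrak{sl}_2$ has a spectrum symmetric about zero. In a nontrivial module of dimension at least four, its eigenvalues cannot all coincide with a single exception.

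This leaves the defining modules of $\mathfrak{sl}_{2q}$ and $\mathfrak{sp}_{2q}$ and their duals. Hence $c\le2$, and so $c=1$. The algebra generated by $\mathfrak g$ on $E$ is then central simple, of degree $2q$ and odd index $e$.

For $\mathfrak{sl}_{2q}$, this algebra is not a division algebra, so its trace-zero part $\mathfrak g$ contains a nonzero nilpotent element. For $\mathfrak{sp}_{2q}$, the map $x\mapsto-x$ on $\mathfrak g$ extends to an $F$-linear anti-automorphism of the algebra. Its order in the Brauer group is therefore at most two, and so $e=1$. Then $\mathfrak g\cong\mathfrak{sp}_{2q}(F)$, which again contains nonzero nilpotent elements. Both cases contradict anisotropy, and the claim follows.

**Step 3: Divisibility.**

Let the *types* $j=1,\dots,r$ be the Galois orbits that contain an active ideal, and let $d_j$ be the value of $d_\tau$ on orbit $j$. Since the constituents are conjugate, the number of $\tau$ in orbit $j$ with $U_\tau$ nontrivial is the same for every constituent $U$. Call this number $n_j\ge1$. By Step 2 and conjugation, each such $U_\tau$ has dimension divisible by $d_j$.

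Hence $w$ divides the dimension of every constituent. In particular, $w$ divides $\dim W_\tau=d_j\mu_\tau$ for each active $\tau$ of type $j$. Together with (10), this gives property 2.

If $n_j\ge2$, then $d_j^2$ divides the dimension of every constituent. If $n_j=1$, then $W_{\mathbb C}$ is the direct sum of the $W_\tau$ over orbit $j$. These have equal dimensions, divisible by $d_j^2$ by (10). Either way, property 3 holds. ∎

## Appendix C: Proof of Lemma 4

Put $\gamma=\gcd(d,w/d)$ and $q_j=\operatorname{lcm}(d_j,\gamma)/\gamma$. The total size of type $j$ is a multiple of both $d_j$ and $\gamma$, so these parcels can be merged into items of size $\gamma q_j$. The number of unit parcels is a multiple of $\gamma$, so they can be merged into items of size $\gamma$. Divide all sizes by $\gamma$. The items now have sizes $1,q_1,\dots,q_r$, and the bins have size $C=d/\gamma$.

Fix a prime $p$, and let $d_{j_0}$ have the largest $p$-adic valuation. The power of $p$ in any other $d_j$ divides both $d$ and $w/d$, and hence divides $\gamma$. So the $q_j$ are pairwise coprime, and their product is $C$.

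The total size is a multiple of $C$. By induction, it suffices to find items of total size exactly $C$ whenever the total is at least $2C$. Relabel the sizes exceeding one as $q_1>\dots>q_r$. For $r\le1$ the assertion is clear, so let $r\ge2$.

For a size $q\in\{1,q_1,\dots,q_r\}$, let $q'$ be the largest of the other sizes. Then $qq'\le C$. Some size $q$ occurs $N\ge q'$ times. Otherwise the total would be at most

$$q_1(q_2-1)+(q_1-1)(q_2+\dots+q_r+1)<2q_1(q_2+\dots+q_r)\le2C .$$

If $Nq\ge C$, items of size $q$ alone fill a bin. Suppose that $Nq<C$. Any $q$ integers have a nonempty subfamily whose sum is divisible by $q$. We can therefore collect the items of other sizes into groups, each of size divisible by $q$ and at most $qq'\le Nq$, until fewer than $q$ items remain.

The remaining items have total size less than $qq'\le C$. The groups thus have total size at least $C-Nq$. Add groups one at a time until their sum first reaches $C-Nq$. This sum is a multiple of $q$ and is at most $C$. At most $N$ items of size $q$ complete it to $C$. ∎

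## Appendix D: Proof of the Last Assertion of Theorem 3

Let $G$ be connected with $K\ge3$, and suppose that an orthonormal precoder with delay $T=K$ is universal. The group $A$ is trivial, so by Fact 1 the conclusion of Lemma 2 holds with $y=\Lambda$. Every packing number is a multiple of $K$, so the composition series in Section IV-C has the single factor $W=V$.

Let $\tau$ be active. Then $|I_\tau|=K\ge3$, so $\tau$ is standard by Appendix B, and $d_\tau\ge K$. Since $d_\tau^2$ divides $\dim W_\tau\le K^2$, we have $d_\tau=K$ and $W_\tau=V_{\mathbb C}$.

The division algebra $D$ from Step 2 of Appendix B thus has degree $K$ over $F$. Its complexification contains $\mathfrak l_{\mathbb C}=M_K(\mathbb C)$ and has the same dimension. Hence

$$D=\mathfrak l_{\mathbb C}\cap\operatorname{End}_F(V\otimes F).$$

Transposition with respect to an orthonormal basis of $\Lambda$ is an $F$-linear anti-automorphism of $\operatorname{End}_F(V\otimes F)$. It takes left multiplication by $g$ to left multiplication by $g^{\mathsf T}$, so it preserves $D$. Therefore $D$ has order at most two in the Brauer group of $F$. Its degree $K$ is then at most two, a contradiction. ∎
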